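# Identification of Endogenous Spillover Effects in Randomized Experiments with Unobserved Group Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment identifies the effect of peers' treatments. I show that it can also identify the effect of peers' outcomes, with no exclusion restriction, network, or variation in group size. Responses may be nonlinear and heterogeneous. They may depend nonseparably on a continuous, possibly multidimensional, unobserved group effect. Individual heterogeneity is assumed to be bounded and independent given the group effect, and the group effect is assumed to move its support. Under a rank condition, the joint distribution of outcomes at a single assignment point identifies the quantiles of the structural response and, up to relabeling, the distribution of the group effect. The result covers all but extreme equilibria, whose probability is typically exponentially small in the size of the treatment arms. The rank condition is generic and cannot be removed. The linear-in-means model violates it but is identified nonetheless, even against nonparametric alternatives. Finally, heterogeneous endogenous effects cannot be imitated by group effects of any kind.

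## 1 Introduction

When treating one member of a group changes the outcomes of the others, two explanations compete. Units may react to their peers' treatments, which is a *contextual* effect, or to their peers' outcomes, which is an *endogenous* effect. Only the second creates feedback and multiplies the impact of other policies. Unobserved factors shared by the group, or *correlated* effects, make the two harder to separate. This is the reflection problem of Manski (1993).

Vazquez-Bare (2023) shows that experiments in groups identify reduced-form spillover effects nonparametrically. He leaves endogenous effects aside, and notes that even in a linear model the reduced-form coefficients do not determine them. This paper identifies endogenous effects in the same design, using the joint distribution of outcomes within groups. It makes three contributions.

The first is a nonparametric identification theorem with all three kinds of effects present. Each unit has its own response function, with no index structure or rank invariance. A continuous group effect may change the level, shape and slope of these responses. Theorem 1 recovers, for each value of the group effect, the distribution of outcomes that would result if peers' outcomes were set externally. Corollary 1 applies it to the social multiplier.

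The second contribution concerns the rank condition that Theorem 1 requires. Theorem 2 shows that the condition is generic and that within-group randomization gives a simple way to satisfy it. Theorem 3 shows that without it even the existence of endogenous effects can be unidentified. Theorem 4 treats the linear-in-means (LIM) model by a separate argument.

The third contribution is robust to any misspecification of the group effect under the alternative. Theorem 5 shows that, when marginal effects are heterogeneous, no model without endogenous effects can generate the data, even one with an infinite-dimensional group effect.

The best-known solutions to the reflection problem use linear models and additional variation. Moffitt (2001) uses an intervention that has no contextual effect. Lee (2007) and Davezies, D'Haultfœuille and Fougère (2009) use group sizes. Bramoullé, Djebbari and Fortin (2009) and Blume et al. (2015) use networks. Graham (2008), building on Glaeser, Sacerdote and Scheinkman (1996), contrasts variances across kinds of groups. I share with these last two papers the idea that individual shocks reveal feedback, but I need neither linearity nor a contrast.

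Beyond linear models, Brock and Durlauf (2007) study binary choice, and Manski (2013) and Lazzati (2015) derive bounds. Menzel (2025) and Tchuente (2026) use network variation. Results for nonparametric or heterogeneous simultaneous equations rely on excluded shifters (Matzkin, 2008; Berry and Haile, 2018; Masten, 2018). In that literature the Jacobian of the system is an obstacle (Benkard and Berry, 2006), whereas here it carries the identifying information. I know of no published point identification result for nonparametric endogenous effects with a continuous group effect and no excluded variation.

The closest method is that of D'Haultfœuille and Février (2015). They identify mixtures of conditionally independent variables by using extreme observations to isolate one value of the latent variable. I borrow that device. It does not suffice here, because outcomes remain dependent given the group effect and their support moves with the equilibrium.

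Section 2 sets out the model and Section 3 gives the identification results. Section 4 considers unrestricted group effects and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Setup

Suppose tutoring is offered at random within classrooms and untutored students improve. They may have borrowed the tutoring materials, or they may work harder because their classmates do. Each classroom also has a teacher whose quality is unobserved and who may affect how strongly students influence each other. The goal is to learn how a student's outcome responds to her classmates' outcomes, holding the teacher and the assignment fixed.

### 2.1 Notation and parameters of interest

A group has $N=n+1$ units, an assignment vector $\mathbf D$ and an unobserved group effect $\alpha$. Let $Y_i(\mathbf d,z)$ be the potential outcome of unit $i$ when the assignment is $\mathbf d$ and her peers' mean outcome is set to $z$. I fix one assignment $\mathbf d$, condition on $\mathbf D=\mathbf d$ throughout, and write $Y_i(z)$. The observed vector $\mathbf Y$ solves
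$$Y_i=Y_i\Big(\frac1n\sum_{k\ne i}Y_k\Big),\qquad i=1,\dots,N.\tag{1}$$

**Assumption 1 (Sampling and stability).**

(a) Groups are iid, $\mathbb P[\mathbf D=\mathbf d]>0$, and $\mathbf D$ is independent of $\alpha$ and the potential outcomes jointly.

(b) Units are divided into $J$ known cells of sizes $N_j\ge 9$. Given $\alpha$, the functions $Y_i(\cdot)$ are independent, and identically distributed within cells.

(c) $|Y_i(z)-Y_i(z')|\le\rho|z-z'|$ for some $\rho<1$.

Under the exchangeable treatment rule of Vazquez-Bare (2023), responses depend on $\mathbf d$ through own treatment and the number of treated peers. The cells are then the nonempty treatment arms, and nothing restricts how the number of treated peers enters. Part (b) is a structural counterpart of his within-group independence assumption, imposed only conditional on $\alpha$. Part (c) makes (1) a contraction, so the equilibrium is unique.

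The parameter of interest is $Q_j(u\mid z,\alpha)$, the $u$-quantile of $Y_i(z)$ given $\alpha$ for a unit in cell $j$. Its derivative $\partial_zQ_j$ is the marginal endogenous effect.

**Assumption 2 (Regularity).** The support $\mathcal A\subseteq\mathbb R^m$ of $\alpha$ is a product of closed, possibly unbounded, intervals. The density $\nu$ of $\alpha$ is continuous and positive on the interior of $\mathcal A$. The functions $Q_j$ and $\partial_zQ_j$ are finite and continuous on $[0,1]\times\mathbb R\times\mathcal A$. For $0<u<1$, $Q_j$ is $C^2$ with $\partial_uQ_j>0$. The endpoints $Q_j(0\mid\cdot)$ and $Q_j(1\mid\cdot)$ are $C^2$.

Thus individual heterogeneity is bounded given $(z,\alpha)$, although outcomes may be unbounded. Densities may vanish or diverge at the endpoints.

As in the theory of aggregative games (Cornes and Hartley, 2007), it helps to index responses by the group total $\sigma=\sum_iy_i$. Call $\theta=(\sigma,\alpha)$ a *state*, and let $q_j(u,\theta)$ be the unique solution $y$ of
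$$y=Q_j\big(u\mid(\sigma-y)/n,\ \alpha\big).$$
The functions $Q_j$ and $q_j$ determine each other and have the same smoothness. Moreover,
$$\partial_\sigma q_j=\frac{\partial_zQ_j}{n+\partial_zQ_j}\in\Big[-\frac{\rho}{n-\rho},\ \frac{\rho}{n+\rho}\Big].\tag{2}$$
Conversely, any quantile function $q_j$ with slopes in this range defines responses satisfying Assumption 1(c).

The distribution with quantile function $q_j(\cdot,\theta)$ has support $[L_j,H_j]$, width $\Delta_j=H_j-L_j$, cdf $R_j$, density $a_j$ and log density $\ell_j$. Let $\beta_j(y,\theta)$ be $\partial_\sigma q_j$ at the quantile that equals $y$. Primes denote derivatives in $y$, and a subscript $i$ refers to the cell of unit $i$. Differentiating $R_j(q_j(u,\theta),\theta)=u$ gives $\partial_\sigma R_j=-a_j\beta_j$, so
$$\partial_\sigma\ell_j=-\beta_j'-\beta_j\ell_j',\qquad \partial_\sigma L_j=\beta_j(L_j),\qquad\partial_\sigma H_j=\beta_j(H_j).\tag{3}$$

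Let $\mathbf e(\theta)=(L_j,H_j)_{j\le J}$. Let $C_\alpha$ be the set of vectors $\mathbf y$ such that $L_i\le y_i\le H_i$ for all $i$ at the state $(\sum_iy_i,\alpha)$.

**Assumption 3 (Moving supports).**

(a) If every interval $[L_j,H_j]$ at $(\sigma,\alpha)$ is contained in the corresponding interval at $(\sigma,\alpha')$, then $\alpha=\alpha'$.

(b) $\partial_\alpha\mathbf e$ has rank $m$.

(c) For each bounded $K\subset\mathbb R^N$, the set $\{\alpha:C_\alpha\cap K\neq\emptyset\}$ is bounded.

Part (c) is automatic when $\mathcal A$ is bounded.

**Example 1 (Nonseparable group effect).** Let $Y_i(z)=f_j(z,\alpha,\varepsilon_i)$, with $\alpha$ scalar and $\varepsilon_i$ of any dimension. Parts (a) and (b) hold if the lowest and highest responses have positive derivatives in $\alpha$. □

**Example 2 (Additive group effects).** Let $Y_i(z)=\alpha+\eta_i(z)$, with $\eta_i(\cdot)$ independent of $\alpha$. Then $q_j(u,\sigma,\alpha)=\alpha+q^0_j(u,\sigma-\alpha)$ for some function $q_j^0$, so $\partial_\alpha q_j\ge n/(n+\rho)$ and Assumption 3 holds. The same is true if each cell has its own effect $\alpha_j$. This allows both baseline outcomes and treatment effects to vary across groups. □

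## 3 Identification

Two models are *observationally equivalent* if they imply the same distribution of $\mathbf Y$. The following lemma gives that distribution.

**Lemma 1 (Equilibrium distribution).** *Under Assumptions 1 and 2, the distribution of $\mathbf Y$ given $\alpha$ is unchanged if each $Y_i(\cdot)$ is replaced by $Q_i(U_i\mid\cdot,\alpha)$, with $U_i$ iid uniform. Its density is*
$$p(\mathbf y\mid\alpha)=B(\mathbf y)\prod_{i=1}^Na_i(y_i,\theta),\qquad B(\mathbf y)=1-\sum_{i=1}^N\beta_i(y_i,\theta)>0,\tag{4}$$
*if $L_i<y_i<H_i$ for all $i$, and zero otherwise. Here $\theta=(\sum_iy_i,\alpha)$.*

For a given total and group effect, the density is a product of individual terms times a sum of individual terms. The sum contains the endogenous effects. The difficulty is that the data mix (4) over a continuum of values of $\alpha$.

**Definition 1 (Central state).** A state is *central* if $\alpha$ is interior to $\mathcal A$ and
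$$\sum_j\{(N_j-4)L_j+4H_j\}<\sigma<\sum_j\{4L_j+(N_j-4)H_j\}.\tag{5}$$

In large groups, this excludes only equilibria in which most units are near the same end of their range. By (2), both bounds in (5) have slope in $\sigma$ at most $N\rho/(n+\rho)<1$. Hence, for each interior $\alpha$, the central totals form a nonempty bounded open interval.

Let $\mathcal L$ be the space of arrays $(f_j)_{j\le J}$ of the form $f_j(y)=k_j+\lambda y$, with a common slope. Let $r=\sigma-\sum_jN_jL_j$, which is positive at central states. Let $\Lambda_j(v,\theta)=\ell_j(L_j+v\Delta_j,\theta)$ be the log density at relative position $v\in(0,1)$. For a direction $w\in\mathbb R^{1+m}$, write $\partial_w$ for the directional derivative in $\theta$.

**Definition 2 (Rank condition).** The rank condition holds at $\theta$ if $(w,\lambda)=(0,0)$ is the only solution of
$$\partial_w(\Delta_j/r)=0\ \text{ for all }j,\qquad \partial_w\Lambda+\lambda\beta\in\mathcal L,\tag{6}$$
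where $v$ and $y$ are related by $y=L_j+v\Delta_j$.

The condition asks that $m+2$ elements of an infinite-dimensional space be linearly independent. With $w=0$, it requires $\beta\notin\mathcal L$: peers must do more than shift each cell and rescale all cells by a common factor.

**Theorem 1 (Nonparametric identification).** *Consider two observationally equivalent models that satisfy Assumptions 1–3, and mark the second with tildes. Their group effects need not be assumed to have the same dimension.*

*(i) Suppose the first model satisfies the rank condition at a central state $(\sigma,\alpha)$. Then there is a unique $\tilde\alpha$ such that $\tilde q_j(\cdot,\sigma,\tilde\alpha)=q_j(\cdot,\sigma,\alpha)$ for all $j$. At these two states, the marginal endogenous effects agree at every quantile.*

*(ii) Suppose it satisfies the rank condition on a dense set of central states. Then there is a diffeomorphism $T$ between the interiors of $\mathcal A$ and $\tilde{\mathcal A}$ such that $T(\alpha)$ is distributed as $\tilde\alpha$, and*
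$$\tilde Q_j(u\mid z,T(\alpha))=Q_j(u\mid z,\alpha)$$
*whenever the state $(nz+Q_j(u\mid z,\alpha),\alpha)$ is central.*

The rank condition is imposed only on the true model. The proof has three steps. First, a group in which each cell contains a lowest and a highest possible outcome is compatible with only one group effect. Second, the other members of such groups reveal the two factors in (4), up to finitely many constants per state. Third, equation (3) ties the factors together, because $\beta$ governs how $a$ changes with the total. The rank condition makes this link strong enough to determine the constants.

Define the *social multiplier* $M$ as the derivative of the expected mean outcome with respect to a constant added to every response function.

**Corollary 1 (Social multiplier).** *Under the conditions of Theorem 1(ii), if outcomes have a finite mean and $\rho$ is a common Lipschitz bound, then*
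$$|M-\tilde M|\le\frac{2\rho}{1-\rho^2}\ \mathbb P[\text{the equilibrium state is not central}].$$
*If at every state each half of each interval $[L_j,H_j]$ has probability at least $\eta>0$ under $a_j$, this probability is at most $2\sum_j\mathbb P[\mathrm{Bin}(N_j,\eta)\le7]$.*

**Remark 1 (Contextual effects).** Suppose $\alpha$ is scalar and the endpoints increase with it under every assignment, in both models. Then $T$ preserves percentiles, so it is the same for all assignments to which Theorem 1(ii) applies. One can therefore compare quantiles across assignments at fixed $(z,\alpha)$, wherever both are identified. These contrasts are the contextual effects. In particular, the exclusion restriction behind the use of peers' treatments as instruments becomes testable. □

**Remark 2 (Analytic responses).** If $q_j$ is real analytic in $\sigma$ in both models, the equality in Theorem 1(ii) extends to all $z$. Then $\mathbb E[Y_i(\mathbf d,z)]$ and $M$ are point identified whenever they exist. □

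### 3.1 The rank condition

**Theorem 2 (Sufficient conditions).** *Let Assumptions 1–3 hold.*

*(i) Suppose the group effect is scalar and additive, as in Example 2, and $J\ge2$. Then the rank condition holds at every central state where $\partial_\sigma(\Delta_1/\Delta_2)\ne0$.*

*(ii) Suppose the widths $\Delta_j$ are bounded. There is a second population of response functions, with the same endpoints, that has the following property. If each unit is drawn from it independently with probability $\delta$, then Assumptions 1–3 still hold. For all but countably many $\delta\in(0,1)$, the rank condition holds on a dense set of central states.*

Part (i) gives the experiment a specific role: it suffices that peers affect the ranges of treated and untreated outcomes in different proportions. For instance, the rank condition holds at every central state if both arms are present and
$$Y_i(z)=\phi_j+\alpha+\gamma z+\varepsilon_i\big(1+\tfrac12D_i\tanh z\big),$$
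with $|\gamma|<1/2$ and $\varepsilon_i$ supported on $[-1,1]$. Part (ii) shows that any failure is removed by an arbitrarily small amount of additional heterogeneity. Some condition is nevertheless needed.

**Theorem 3 (Failure without the rank condition).** *For every $N\ge9$ there are two observationally equivalent models that satisfy Assumptions 1–3, with the following properties. The first has no endogenous effects. In the second, all marginal endogenous effects are strictly positive at almost every equilibrium.*

### 3.2 The linear-in-means model

Consider the structural LIM model with a scalar group effect,
$$Y_i(z)=\phi_j+\gamma z+\alpha+\varepsilon_i,\tag{7}$$
where $\varepsilon_i$ is independent of $\alpha$ and $\phi_j$ absorbs the direct and contextual effects. With normal unobservables, $\gamma$ is not identified, since three parameters generate only a within-group and a between-group variance. With bounded $\varepsilon_i$, Theorem 1 does not apply either, because $\beta$ is constant. A global argument gives identification anyway.

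**Theorem 4 (LIM model).** *Suppose the first model is (7) and both models satisfy Assumptions 1–3. If they are observationally equivalent, the conclusion of Theorem 1(ii) holds.*

It is familiar that non-normality helps to identify linear factor models (Bonhomme and Robin, 2009). Theorem 4 says more, since the competing model may be nonlinear and nonseparable.

## 4 Unrestricted group effects

Theorem 1 compares models that satisfy Assumption 3. One might worry that a richer group effect could explain the data with no endogenous effects at all.

**Theorem 5 (Detection).** *Let Assumptions 1–3 hold, and suppose $\beta\notin\mathcal L$ at some central state. Then there is no latent variable, of any dimension, conditional on which the outcomes are independent across units and identically distributed within cells.*

The hypothesis holds whenever the rank condition holds at even one central state. The proof exhibits an inequality that every conditionally independent model obeys and that the sum in (4) violates. Ver Steeg and Galstyan (2013) use latent-variable inequalities in a similar spirit to detect contagion in time series.

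## 5 Discussion

The reflection problem is usually studied through conditional means, or means and variances. The full distribution of group outcomes contains much more. With bounded and conditionally independent individual heterogeneity, it generically separates endogenous, contextual and correlated effects without parametric assumptions. Large groups, which make reduced-form spillovers harder to estimate, shrink the region that the argument leaves unidentified.

The results have limits. Outcomes are continuous, each cell needs nine units, and peers' outcomes enter through their mean. Peers' unobserved characteristics may matter only through their outcomes and the group effect. Noncentral states are covered only under analyticity.

I also give no estimator or convergence rate. The proof uses groups near the boundary of the support, so estimation may be slow, and identified peer effects can be hard to estimate even in linear models (Hayes and Levin, 2024). The natural next question is which rates are attainable when the number and size of groups both grow.

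## Appendix A Technical Lemmas

Fix a central state $\theta=(\sigma,\alpha)$. Designate two units in each cell as *markers* and call the others *free*. An *extreme configuration* is a vector $\mathbf y$ with total $\sigma$ in which the markers of cell $j$ are at $L_j$ and $H_j$, and every free unit is strictly inside its interval. Let $\mathcal E$ be the set of these vectors, and define
$$\pi(\mathbf y)=B(\mathbf y)\prod_{i\text{ free}}a_i(y_i,\theta),\qquad P_\epsilon(\mathbf y)=\mathbb P\big[\|\mathbf Y-\mathbf y\|_\infty<\epsilon\big].$$
A position $(j,y;j',y')$ is *admissible* if some extreme configuration contains three disjoint pairs of free units, each made of a unit of cell $j$ at $y$ and a unit of cell $j'$ at $y'$.

**Lemma 2 (Extreme configurations).** *Under Assumptions 1–3:*

*(a) $\mathcal E$ is nonempty. If $f=(f_j)$ is $C^1$ and $f_j'(y)=f_{j'}'(y')$ at every admissible position, then $f\in\mathcal L$.*

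*(b) The support of $\mathbf Y$ is $\bigcup_{\alpha'\in\mathcal A}C_{\alpha'}$. If $\mathbf y^k\in C_{\alpha_k}$ and $\mathbf y^k\to\mathbf y\in\mathcal E$, then $\alpha_k\to\alpha$.*

*(c) For $\mathbf y,\mathbf y'\in\mathcal E$, $P_\epsilon(\mathbf y')/P_\epsilon(\mathbf y)\to\pi(\mathbf y')/\pi(\mathbf y)$ as $\epsilon\downarrow0$.*

**Lemma 3 (Matching of states).** *Let two observationally equivalent models satisfy Assumptions 1–3. Their group effects have the same dimension. There is a $C^1$ diffeomorphism $(\sigma,\alpha)\mapsto(\sigma,T(\sigma,\alpha))$ between their sets of central states, and at matched states the following hold.*

*(a) $\tilde{\mathbf e}=\mathbf e$.*

*(b) There are constants $c>0$, $\lambda$, $k_j$, $\kappa$, $\kappa_j$, depending on the state, such that*
$$\tilde\ell_j=\ell_j+\lambda y+k_j,\qquad\tilde\beta_j=c\beta_j+\kappa y+\kappa_j,\qquad\kappa\sigma+\sum_jN_j\kappa_j=1-c.\tag{8}$$

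*(c) For every $\mathbf y$ with total $\sigma$,*
$$\tilde\nu(T)\,|\det\partial_\alpha T|\,\tilde p(\mathbf y\mid T)=\nu(\alpha)\,p(\mathbf y\mid\alpha).\tag{9}$$
*In particular, on the event that the equilibrium state is central, $(\mathbf Y,\mathbf e)$ has the same distribution in both models.*

## Appendix B Proofs of Main Results

**Proof of Lemma 1.** Condition on $\alpha$ and on the response functions of all units other than $i$. If the outcome of $i$ is held at $y$, the other $n$ equations have a unique solution. This solution is $\rho$-Lipschitz in $y$ in the maximum norm. Let $z(y)$ be its mean.

The function $y-Y_i(z(y))$ is strictly increasing and vanishes at the equilibrium outcome $Y_i$. Hence $Y_i\le y$ if and only if $Y_i(z(y))\le y$. The probability of this event depends on $Y_i(\cdot)$ only through its one-dimensional marginal distributions. Also, $\mathbf Y$ is determined by $Y_i$ and the other response functions. The response $Q_i(U_i\mid\cdot,\alpha)$ has the same marginals and is $\rho$-Lipschitz, so it can replace $Y_i(\cdot)$. Repeat this for each unit.

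The equilibrium now solves $y_i=q_i(u_i,\sum_ky_k,\alpha)$. This defines a bijection from $(0,1)^N$ onto $\{\mathbf y:L_i<y_i<H_i\text{ for all }i\}$, with inverse $u_i=R_i(y_i,\theta)$. The Jacobian of the inverse has entries $a_i(\mathbf 1\{i=k\}-\beta_i)$, and its determinant is (4). By (2), $B\ge n(1-\rho)/(n+\rho)>0$. □

**Proof of Theorem 1.** (i) Let $\tilde\alpha=T(\sigma,\alpha)$, as in Lemma 3. Hold $\tilde\alpha$ fixed and vary the total. The matched states of the first model form a $C^1$ curve $\sigma\mapsto(\sigma,\alpha(\sigma))$. Let $t=(1,\dot\alpha)$ be its tangent at the given state, and set $w=t-c\,(1,0)$.

Differentiate $\tilde L_j=L_j$ along the curve. By (3) and (8),
$$\partial_tL_j=\tilde\beta_j(L_j)=c\,\partial_\sigma L_j+\kappa L_j+\kappa_j.$$
The same holds for $H_j$. Together with the last identity in (8), this gives
$$\partial_wL_j=\kappa L_j+\kappa_j,\qquad\partial_wH_j=\kappa H_j+\kappa_j,\qquad\partial_w\sigma=\kappa\sigma+\sum_jN_j\kappa_j.\tag{10}$$
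Thus $\partial_w\Delta_j=\kappa\Delta_j$ and $\partial_wr=\kappa r$. It follows that $\partial_w(\Delta_j/r)=0$.

Write $\equiv$ for equality modulo $\mathcal L$. Along the curve $\tilde\ell\equiv\ell$, and $\mathcal L$ is finite-dimensional, so $\partial_\sigma\tilde\ell\equiv\partial_t\ell$. Applying (3) to both models and using (8),
$$\partial_\sigma\tilde\ell_j=-c\beta_j'-\kappa-(c\beta_j+\kappa y+\kappa_j)(\ell_j'+\lambda)\equiv c\,\partial_\sigma\ell_j-(\kappa y+\kappa_j)\ell_j'-c\lambda\beta_j.$$
Therefore $\partial_w\ell_j+(\kappa y+\kappa_j)\ell_j'+c\lambda\beta_j\equiv0$. By (10), $\partial_w(L_j+v\Delta_j)=\kappa y+\kappa_j$, so the first two terms equal $\partial_w\Lambda_j$.

Hence $(w,c\lambda)$ solves (6), and the rank condition gives $w=0$ and $\lambda=0$. The first coordinate of $w$ gives $c=1$. Then (10) gives $\kappa=\kappa_j=0$, and $k_j=0$ because densities integrate to one. So, at the matched states,
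$$\tilde a=a,\qquad\tilde\beta=\beta.\tag{11}$$
This proves (i), by (2). Uniqueness of $\tilde\alpha$ follows from Assumption 3(a).

(ii) By continuity, (11) holds at all matched central states. The rest of the proof uses only this fact.

Along any curve as above, (3) and (11) give $\partial_t\mathbf e=\partial_\sigma\mathbf e$, that is, $(\partial_\alpha\mathbf e)\dot\alpha=0$. Assumption 3(b) gives $\dot\alpha=0$. The same argument applies with the two models exchanged. The central totals of each interior group effect form a nonempty interval, so $T$ does not depend on $\sigma$ and is a diffeomorphism between the interiors.

By (4) and (11), equation (9) reduces to $\tilde\nu(T)|\det\partial_\alpha T|=\nu$. Thus $T(\alpha)$ is distributed as $\tilde\alpha$. Finally, $\tilde q_j=q_j$ at matched central states. Evaluating this at $\sigma=nz+Q_j(u\mid z,\alpha)$ gives the stated equality. □

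**Proof of Corollary 1.** By Lemma 1, we may use quantile responses both before and after adding a constant $\delta$. The equilibrium then solves $y_i=\delta+q_i(U_i,\sigma-\delta,\alpha)$. Let $\bar\beta=N^{-1}\sum_i\beta_i(Y_i,\theta)$. Differentiating in $\delta$ and using bounded convergence,
$$M=\mathbb E\Big[\frac{1-\bar\beta}{1-N\bar\beta}\Big].$$
By (2), the integrand lies in $[1/(1+\rho),1/(1-\rho)]$. By (9) and (11), the central event has the same probability and makes the same contribution in both models. This gives the first bound.

If each cell has at least eight units above its midpoint and eight below, then (5) holds. A unit is above the midpoint when $U_i>1-\eta$ and below it when $U_i<\eta$. A union bound gives the second claim. □

**Proof of Theorem 2.** (i) In Example 2, each $\Delta_j$ is a function of $\sigma-\alpha$, and so is $r+n\alpha$. Let $(w,\lambda)$ solve (6), with $w=(w_0,w_1)$. Then $\partial_w(\Delta_1/\Delta_2)=0$, which forces $w_0=w_1$. Hence $\partial_w\Delta_j=0$, and so $0=\partial_wr=-nw_1$. Thus $w=0$.

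If $\beta\in\mathcal L$ with slope $\kappa$, then (3) gives $\partial_\sigma\Delta_j=\kappa\Delta_j$ for all $j$. This contradicts $\partial_\sigma(\Delta_1/\Delta_2)\neq0$. Hence $\lambda=0$.

(ii) Write $\theta=(\theta_0,\dots,\theta_m)$, with $\theta_0=\sigma$. Let $v(u,\theta)$ be the quantile function of the density
$$A(v,\theta)\propto\exp\Big(\epsilon\sum_{k=0}^m\tanh(\theta_k)\,v^{k+2}\Big),\qquad v\in[0,1].$$
Define the second population by $q_j^*=L_j+\Delta_jv(u,\theta)$. Its slopes are
$$\beta_j^*=(1-v)\,\partial_\sigma L_j+v\,\partial_\sigma H_j+\Delta_j\,b(v),$$
where $b$ is $\partial_\sigma v(u,\theta)$ expressed as a function of $v$. Since $b=O(\epsilon)$ uniformly, (2) holds for small $\epsilon$ with a slightly larger $\rho<1$.

In the mixture, $R^\delta=(1-\delta)R+\delta R^*$. Also, $\beta^\delta$ is a weighted average of $\beta$ and $\beta^*$, which agree at the endpoints. So Assumptions 1–3 hold.

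Fix $\theta\ne0$. As in (3),
$$\partial_vb+b\,\partial_v\log A=-\partial_\sigma\log A.$$
The right side is a polynomial of degree exactly two, so $b\not\equiv0$. Also $b(0)=b(1)=0$, and $\partial_v\log A$ has degree at least one. If $b$ were a polynomial, the left side would have degree at least three. Hence $\beta_1^*$ is not a polynomial in $v$.

Each $\partial_{\theta_k}\Lambda_1^*$ is a nonzero multiple of $v^{k+2}$ plus a constant. Thus the $m+4$ functions
$$1,\quad v,\quad\partial_{\theta_0}\Lambda_1^*,\ \dots,\ \partial_{\theta_m}\Lambda_1^*,\quad\beta_1^*$$
are linearly independent. Their evaluation determinant at some $m+4$ points of $(0,1)$ is therefore nonzero.

In the mixture, $a^\delta$ and $a^\delta\beta^\delta$ are affine in $\delta$. The corresponding determinant is then a rational function of $\delta$ that is nonzero at $\delta=1$. Outside its finitely many zeros, the rank condition holds at $\theta$. Apply this to a countable dense set of nonzero central states. □

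**Proof of Theorem 3.** Take one cell. Let $(\alpha,x_1,\dots,x_N)$ have density proportional to $\exp(\pm\delta\alpha\sum_ix_i)$ on $[-1,1]^{N+1}$, with the plus sign in the first model and the minus sign in the second. In both, the $x_i$ are iid given $\alpha$. By symmetry in $\alpha$, the marginal distribution of $\mathbf x$ is the same in both. In the first model, set $Y_i(z)=\alpha+x_i$.

Let $G_\tau$ be the cdf on $[-1,1]$ with density proportional to $e^{\tau x}$, and let $\Xi_\tau=G_\tau^{-1}\circ G_{-\tau}$. This map is smooth, with $\partial_\alpha\Xi_\tau(\alpha)>0$. Since $\partial_\tau G_\tau<0$ on $(-1,1)$, we also have $\partial_\tau\Xi_\tau(\alpha)>0$ for $|\alpha|<1$.

Let $\chi$ be smooth and bounded, with $0\le\chi'\le1$ and $\chi(s)=s$ on $[-N,N]$. Define $s(\sigma,\alpha)$ and $\xi(\sigma,\alpha)$ by
$$\sigma=s+N\xi,\qquad\xi=\Xi_{\delta\chi(s)}(\alpha).$$
The solution is unique and smooth, with $\partial_\alpha\xi>0$ and $0\le\partial_\sigma\xi=O(\delta)$. In the second model, let the outcome of unit $i$ at total $\sigma$ be $\xi(\sigma,\alpha)+x_i$. For small $\delta>0$, both models satisfy Assumptions 1–3.

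In equilibrium, $s=\sum_ix_i\in[-N,N]$, so $\partial_\sigma\xi>0$ almost surely. Given $\mathbf x$, the second model has $\alpha\sim G_{-\delta s}$, and hence $\xi\sim G_{\delta s}$. This is the distribution of $\alpha$ given $\mathbf x$ in the first model. So $\mathbf Y$ has the same distribution in both. □

**Proof of Theorem 4.** In (7), $\beta=\gamma/(n+\gamma)$ everywhere. All endpoints equal $\xi:=L_1$ plus fixed constants, and $f_j(x):=a_j(L_j+x)$ does not depend on the state. Condition (5) says that $r$ lies in a fixed open interval $I$. The equilibrium value of $r$ is independent of $\alpha$. Its density is the convolution $f$ of the $N$ densities $f_i$, which is positive on $I$.

By Lemma 3, $\tilde\alpha$ is scalar. Fix it and let $\sigma$ range over its central interval. By Lemma 3(a), all endpoints move at a common speed $\tilde b(\sigma)$. By (8), each $\tilde\beta_j$ is affine, so $\tilde\beta_j=\tilde b$ identically. All quantiles therefore move together. By (8) again,
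$$\tilde a_j(L_j+x)=f_j(x)\,e^{\lambda x+h_j},$$
where $\lambda$ and $h_j$ depend only on $\tilde\alpha$.

Along the central interval, $r$ increases through all of $I$ at rate $1-N\tilde b$. By (4), the density of $r$ on the central event, given $\tilde\alpha$, is thus $f(r)e^{\lambda r+h}$, where $h=\sum_jN_jh_j$. Lemma 3(c) now gives
$$\mathbb E\big[e^{\lambda(\tilde\alpha)r+h(\tilde\alpha)}\big]=1\quad\text{for almost every }r\in I.$$
The left side is strictly convex in $r$ unless $\lambda=0$ almost surely. So $\lambda=0$, everywhere by continuity. Then $h_j=0$ and $\tilde a=a$.

It follows that, conditional on the central event, $r$ is independent of the group effect in both models. In either model, write $\xi$ as a function of $r\in I$ and the group effect. This function is continuous. It is injective in the group effect, because $(r,\xi)$ determines $(\sigma,\mathbf e)$ and Assumption 3(a) applies. It is therefore strictly monotone in the group effect, in a direction that does not depend on $r$.

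Thus, in both models, the curves on which the group effect is constant are the conditional quantile curves of $\xi$ given $r$. By Lemma 3(c) and continuity, these curves coincide. The endpoints then move at the same speed in both models, so $\tilde\beta=\beta$. Hence (11) holds at all matched central states, and the proof of Theorem 1(ii) applies. □

**Proof of Theorem 5.** By Lemma 2(a), some admissible position has $\beta_j'(y)\ne\beta_{j'}'(y')$. Let $\mathbf y^0\in\mathcal E$ contain two disjoint pairs at this position. For $k=1,2$, obtain $\mathbf y^k$ by moving $k$ of these pairs to $(y+h,y'-h)$. For small $h>0$, both vectors are in $\mathcal E$, and $B(\mathbf y^k)=B(\mathbf y^0)+kb$ with $b\ne0$. By Lemma 2(c),
$$\frac{P_\epsilon(\mathbf y^0)\,P_\epsilon(\mathbf y^2)}{P_\epsilon(\mathbf y^1)^2}\to1-\frac{b^2}{B(\mathbf y^1)^2}<1.$$

Suppose a latent variable as in the statement existed. Then $P_\epsilon(\mathbf y^k)=\mathbb E[Z_0^{2-k}Z_1^kZ]$. Here $Z_0$ and $Z_1$ are the conditional probabilities that a pair is within $\epsilon$ of its old and new positions, and $Z$ is the corresponding probability for the remaining units. The Cauchy–Schwarz inequality makes the ratio at least one, a contradiction. □

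## Appendix C Proofs of Technical Lemmas

**Proof of Lemma 2.** (a) In each cell, place the markers at the endpoints and six free units at the midpoint. These eight outcomes sum to $4L_j+4H_j$. By (5), the remaining units can be placed strictly inside their intervals so that the total is $\sigma$. Hence $\mathcal E$ is nonempty.

The remaining units can also absorb small changes in the total. So $(j,y;j,y')$ is admissible for all interior $y,y'$ whose sum is close enough to $L_j+H_j$. Holding $y'$ fixed and varying $y$ shows that $f_j'$ is locally constant, hence constant. The midpoints of any two cells also form an admissible position, so the slopes agree across cells.

(b) With quantile responses, the equilibrium is a continuous function of $(\mathbf u,\alpha')\in[0,1]^N\times\mathcal A$, and its image is $\bigcup_{\alpha'}C_{\alpha'}$. This set is closed by Assumption 3(c), so it is the support.

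For the second claim, the sequence $\alpha_k$ is bounded by Assumption 3(c). Any limit point $\alpha'$ satisfies $\mathbf y\in C_{\alpha'}$. Its intervals at $\sigma$ therefore contain those of $\alpha$, and Assumption 3(a) gives $\alpha'=\alpha$.

(c) By (b), $P_\epsilon(\mathbf y)>0$. The vector $\mathbf v=\mathbf y'-\mathbf y$ sums to zero and vanishes on the markers. Let $\mathbf x$ be within $\epsilon$ of $\mathbf y$. By (b), both $p(\mathbf x\mid\alpha')$ and $p(\mathbf x+\mathbf v\mid\alpha')$ vanish outside a neighborhood of $\alpha$ that shrinks with $\epsilon$.

Inside that neighborhood, the marker densities in (4) are the same for the two vectors. The densities of the free units are continuous and positive, and $B$ is positive and continuous up to the endpoints. Hence
$$p(\mathbf x+\mathbf v\mid\alpha')=\Big(\frac{\pi(\mathbf y')}{\pi(\mathbf y)}+o(1)\Big)\,p(\mathbf x\mid\alpha')$$
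uniformly in $\mathbf x$ and $\alpha'$. Integrate over both. □

**Proof of Lemma 3.** (a) Let $(\sigma,\alpha)$ satisfy (5). For the moment, allow $\alpha$ to lie on the boundary of $\mathcal A$. An extreme configuration $\mathbf y$ belongs to the common support, so $\mathbf y\in\tilde C_{\tilde\alpha}$ for some $\tilde\alpha$. The intervals at $(\sigma,\tilde\alpha)$ then contain those at $(\sigma,\alpha)$.

Suppose one inclusion is strict. Move the relevant marker slightly outward and adjust a free unit to preserve the total. The new vector is in $\tilde C_{\tilde\alpha}$, hence in some $C_{\alpha'}$. The intervals of $\alpha'$ contain those of $\alpha$, one of them strictly. This contradicts Assumption 3(a).

So $\tilde{\mathbf e}(\sigma,\tilde\alpha)=\mathbf e(\sigma,\alpha)$. By Assumption 3(a) for the second model, this determines $\tilde\alpha=T(\sigma,\alpha)$ uniquely. Condition (5) depends only on $(\sigma,\mathbf e)$. By symmetry, the matching is a bijection between the states that satisfy it.

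Along a convergent sequence of such states, the values of $T$ are bounded by Assumption 3(c). Every limit point has the limiting endpoints, so $T$ is continuous, and so is its inverse. By invariance of domain, the dimensions agree and interior group effects are matched with interior ones. By Assumption 3(b), some $m$ coordinates of $\tilde{\mathbf e}$ have a nonsingular derivative in $\tilde\alpha$. The implicit function theorem then shows that $T$ is $C^1$. The same holds for its inverse.

(b) Matched states have the same set $\mathcal E$. By Lemma 2(c), $\tilde\pi/\pi$ is constant on it. Thus
$$\log B-\log\tilde B=\sum_{i\text{ free}}(\tilde\ell_i-\ell_i)(y_i)+\text{constant}\quad\text{on }\mathcal E.\tag{12}$$

Take three disjoint pairs at an admissible position. Let $\partial_k$ be the derivative that raises the first member of pair $k$ and lowers the second. Since $\partial_kB$ depends only on pair $k$,
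$$\partial_1\partial_2\partial_3\log B=\frac{2\,\partial_1B\,\partial_2B\,\partial_3B}{B^3}=2\Big(\frac{\partial_1B}{B}\Big)^3.$$
The same holds for $\tilde B$. The mixed derivative of the right side of (12) is zero, so $\partial_1B/B=\partial_1\tilde B/\tilde B$.

Applying $\partial_1$ alone to (12) now shows that $\tilde\ell-\ell$ has equal derivatives at the two points of every admissible position. By Lemma 2(a), $\tilde\ell-\ell\in\mathcal L$.

The right side of (12) is then constant, so $\tilde B=cB$ on $\mathcal E$ for some $c>0$. Equivalently,
$$\sum_i(\tilde\beta_i-c\beta_i)(y_i)=1-c\quad\text{on }\mathcal E.$$
Applying $\partial_1$ and Lemma 2(a) again gives $\tilde\beta-c\beta\in\mathcal L$, including at the endpoints by continuity. Substituting into the last display gives the final identity in (8).

(c) By (4) and (8), $\tilde p(\mathbf y\mid T)=K(\theta)\,p(\mathbf y\mid\alpha)$ for all $\mathbf y$ with total $\sigma$. The factor $K$ is continuous, being a ratio of positive continuous densities. Define the continuous function
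$$\omega(\theta)=K(\theta)\,\tilde\nu(T)\,|\det\partial_\alpha T|\,/\,\nu(\alpha).$$

Fix $\mathbf y\in\mathcal E$. By Lemma 2(b), for small $\epsilon$ only states near the matched ones contribute to $P_\epsilon(\mathbf y)$ in either model, and these states are central. Computing $P_\epsilon(\mathbf y)$ in the second model and changing variables through $T$ gives
$$P_\epsilon(\mathbf y)=\int_{\|\mathbf x-\mathbf y\|_\infty<\epsilon}\int\omega\Big(\sum_ix_i,\alpha'\Big)\,p(\mathbf x\mid\alpha')\,\nu(\alpha')\,d\alpha'\,d\mathbf x=\big(\omega(\theta)+o(1)\big)P_\epsilon(\mathbf y).$$
Since $P_\epsilon(\mathbf y)>0$, it follows that $\omega(\theta)=1$, which is (9). □
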